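\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Sender-receiver stopping games with patient players:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sender-receiver stopping game, a sender privately observes iid states and advises a receiver, period by period, to continue or to quit. Both prefer the game to end in a high state. Aradhye, Flesch, Staudigl and Vermeulen showed that sufficiently patient players have exactly one responsive Perfect Bayesian Equilibrium: the sender recommends his own optimal stopping rule, and the receiver obeys. For the infinite horizon, this requires discounting, and unicity is among profiles with history independent continuation payoffs.

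We give one short, self-contained proof for both horizons. Its main step looks at the last period in which the advice to quit is worth the most to the receiver, and shows that this is always the current period. The proof covers the whole parameter range of the original theorems, and identifies the two boundary cases of that range in which unicity fails. We also show that the patience condition holds for all discount factors close to 1, without a Lipschitz assumption.
\end{abstract}

JEL Classification: C73; D82; D83

\emph{Keywords:} Sender-receiver games, Stopping games, Cheap talk, Optimal stopping

\section{Introduction}

An adviser who cannot act himself has to rely on being believed. When the decision is about timing, this is not automatic, even if both parties rank the opportunities in the same way: they may still disagree on which opportunities are good enough to take.

Aradhye, Flesch, Staudigl and Vermeulen \cite{AFSV} introduced \emph{sender-receiver stopping games} to study this conflict. In every period the sender (he) sees a fresh state and advises the receiver (she) to continue or to quit. The receiver sees only the advice, and the state at which she quits determines both payoffs. A Perfect Bayesian Equilibrium (PBE) is \emph{responsive} if the advice to continue always makes her more likely to continue than the advice to quit does. The main result of \cite{AFSV}, Theorems 3 and 5 there, singles out one responsive PBE when the players are patient. This is the \emph{regular strategy profile}, in which the sender advises what is best for himself and the receiver obeys.\footnote{All numbering and all comparisons refer to the arXiv version of \cite{AFSV}, dated April 2020. Of the journal version we have seen only the abstract.}

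\subsection{Our contribution}

We give a simpler proof of this result. The idea is as follows. Once the sender is known to use thresholds, each period $t$ carries a number $L_t$, the receiver's discounted expected payoff from quitting when advised to do so. Whatever she does, she cannot expect more than the largest of the numbers still ahead. Hence she obeys at the last period where the maximum is attained. But obedience at one period makes the sender at least as demanding one period earlier, and then that earlier period carries a larger number. So the maximum is always attained at the current period.

In \cite{AFSV} the two horizons have separate proofs. For the finite horizon, unicity is a backward induction on five simultaneous statements, and existence takes two more inductions. For the infinite horizon, unicity uses limit arguments for sequences of thresholds, then passes strict incentives from each period to the preceding one, and finally rules out a receiver who stays indifferent forever. Here, after the sender's classical stopping problem is solved, one pair of bounds on the receiver's optimal payoff (Lemma \ref{lem}) gives existence for both horizons. The same bounds and the argument above give unicity for both horizons.

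Under the patience condition of \cite{AFSV}, which is inequality \eqref{P} below, we prove the following.
\begin{itemize}
\item[(i)] With a finite horizon $T$, with or without discounting, the regular profile is a responsive PBE. It is the only one, unless $T=2$ and \eqref{P} is an equality.
\item[(ii)] With an infinite horizon and discounting, the regular profile is a responsive PBE. It is the only one with history independent continuation payoffs, unless \eqref{P} is an equality.
\end{itemize}
The statements in \cite{AFSV} do not exclude these two boundary cases, but we show that unicity is false in both. We also show that \eqref{P} holds strictly for all discount factors close to 1, and that history independence cannot be dropped from (ii).

\subsection{Related literature}

Cheap talk goes back to Crawford and Sobel \cite{CS}; for dynamic versions, see \cite{RSV,GSTW}. For the theorem considered here, we know of no proof other than that of \cite{AFSV}. We take from that paper the model, the terminology and three observations: responsiveness forces the sender to use thresholds; the option to quit one period later makes the receiver follow the advice to continue; and obedience at one period orders two consecutive thresholds. The new ingredients are the upper bound in Lemma \ref{lem}, which holds for every strategy of the receiver, and its use at the last maximizer.

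The sender's one-player problem is the problem of selling an asset, see \cite{Moser,Karlin,McCall,Ferguson}. Section \ref{sec:reg} contains the standard solution, included for completeness. Bounding the value of a stopping problem by the maximum of a deterministic function is also a familiar device, see for instance \cite{BL}.

Section \ref{sec:model} sets up the model and Section \ref{sec:reg} describes the regular profile. The theorems are stated in Sections \ref{sec:fin} and \ref{sec:inf}. Examples and remarks follow in Sections \ref{sec:ex} and \ref{sec:con}, and Section \ref{sec:proofs} contains the proofs.

\section{The model}\label{sec:model}

\subsection{The game}

The data are a horizon $T$, a discount factor $\delta$, and continuous, strictly increasing functions $f,g\colon[0,1]\to\mathbb{R}_+$ with $f(0)=g(0)=0$. Throughout, either $2\le T<\infty$ and $\delta\in(0,1]$, or $T=\infty$ and $\delta\in(0,1)$.\footnote{For $T=1$ the players have no choices to make.} Write $f_t=\delta^{t-1}f$ and $g_t=\delta^{t-1}g$.

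The states $\theta_1,\theta_2,\ldots$ are independent and uniform on $[0,1]$. In period $t$ the sender sees $\theta_t$ and sends $m_c$ (``continue'') or $m_q$ (``quit''). The receiver sees the message and either continues or quits. Quitting ends the game, with payoff $f_t(\theta_t)$ to the sender and $g_t(\theta_t)$ to the receiver. Infinite play pays 0 to both. If $T$ is finite, then in period $T$ the sender must send $m_q$ and the receiver must quit.

\subsection{Strategies and expected payoffs}

At the start of a period, the sender's history consists of the past states and messages, and the receiver's history of the past messages. A strategy $\sigma$ of the sender gives the probability of $m_c$ as a measurable function of his history and the current state. A strategy $\tau$ of the receiver gives, at each of her histories, the probabilities $p$ and $q$ of continuing after $m_c$ and after $m_q$. It is \emph{responsive} if $p>q$ at every history in every period $t<T$.

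Given $(\sigma,\tau)$, let $U_s^t$ and $U_r^t$ be the expected payoffs of the sender and the receiver from the start of period $t$, as functions of their own histories. They are discounted to period 1. The receiver's belief about past states follows Bayes' rule where possible, and is arbitrary elsewhere. If $U_s^t$ or $U_r^t$ is constant, we call it \emph{history independent} and treat it as a number.

\subsection{Perfect Bayesian equilibrium}

\begin{definition}
A profile $(\sigma,\tau)$ is a PBE if, in every period $t$ and at every history, $\sigma$ maximizes $U_s^t$ against $\tau$ and $\tau$ maximizes $U_r^t$ against $\sigma$. The PBE is responsive if $\tau$ is.
\end{definition}

\subsection{Terminology for strategies}

The sender has \emph{threshold} $\alpha_t$ at period $t$ if, at every history, he sends $m_c$ in almost every state below $\alpha_t$ and $m_q$ in almost every state above it. Strategies with the same thresholds are identified, so unicity is up to null sets of states, as in \cite{AFSV}. For finite $T$, the threshold at period $T$ is $\alpha_T=0$.

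Let $t<T$. The sender is \emph{sincere} at $t$ if $U_s^{t+1}$ is history independent and he has a threshold $\alpha_t$ with $f_t(\alpha_t)=U_s^{t+1}$. The receiver is \emph{obedient} at $t$ if $p=1$ and $q=0$ at all histories of that period. A profile is \emph{regular} if both properties hold at every $t<T$. It is \emph{essentially Markov} if all $U_s^t$ and $U_r^t$ are history independent.

\section{The regular strategy profile}\label{sec:reg}

Define the strictly increasing function $H\colon[0,1]\to[0,1]$ by
\[
f(H(x))=\delta\int_0^1\max\{f(\theta),f(x)\}\,d\theta .
\]
Then
\begin{equation}\label{drift}
f(H(x))-f(x)=\delta\int_x^1\big(f(\theta)-f(x)\big)\,d\theta-(1-\delta)f(x).
\end{equation}
The right side is continuous and strictly decreasing in $x$. It is positive at $0$ and equals $-(1-\delta)f(1)$ at $1$. So $H$ has a unique fixed point $\beta\in(0,1]$, we have $\beta=1$ exactly when $\delta=1$, and
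\begin{equation}\label{up}
x<H(x)<\beta\qquad\text{for }0\le x<\beta .
\end{equation}

\textbf{Finite horizon.} Put $\beta_T=0$ and $\beta_t=H(\beta_{t+1})$ for $t<T$. By \eqref{up}, $\beta>\beta_1>\cdots>\beta_T=0$.

\textbf{Infinite horizon.} Put $\beta_t=\beta$ for all $t$.

In both cases $\beta_t=H(\beta_{t+1})$ and $0<\beta_t<1$ for all $t<T$.

\begin{prop}\label{reg}
There is exactly one regular profile, and its thresholds are the numbers $\beta_t$. At no history does any profile give the sender more than the regular one. In particular, $U_s^{t+1}\le f_t(\beta_t)$ for every profile and every $t<T$.
\end{prop}

\begin{proof}
The map $\Phi_t(y)=\int_0^1\max\{f_t(\theta),y\}\,d\theta$ is nondecreasing and 1-Lipschitz. Put $v_t=\Phi_t(f_t(\beta_t))$. For $t<T$, the relation $\beta_t=H(\beta_{t+1})$ says that $v_{t+1}=f_t(\beta_t)$, so $v_t=\Phi_t(v_{t+1})$. Under any profile, $U_s^t-v_t$ is zero at $t=T$ if $T<\infty$, and tends to zero uniformly if $T=\infty$.

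For an arbitrary profile, let $d_t$ be the supremum of $\max\{U_s^t-v_t,0\}$ over histories. Then $U_s^t\le\Phi_t(v_{t+1}+d_{t+1})\le v_t+d_{t+1}$. So $0\le d_t\le d_{t+1}$, and therefore all $d_t$ vanish. Thus $U_s^t\le v_t$.

With thresholds $\beta_t$ and an obedient receiver, $U_s^t-v_t=\beta_t(U_s^{t+1}-v_{t+1})$. Hence $U_s^t=v_t$ for all $t$, so this profile attains the bound and is regular.

In any regular profile $U_s^t=\Phi_t(U_s^{t+1})$, so $|U_s^t-v_t|\le|U_s^{t+1}-v_{t+1}|$. Again $U_s^t=v_t$ for all $t$, and by sincerity the thresholds are the $\beta_t$.
\end{proof}

\section{Existence and unicity of PBE, finite horizon}\label{sec:fin}

The averages of $g$ below and above a point $x\in[0,1]$ are
\[
V(x)=\int_0^1 g(xz)\,dz\qquad\text{and}\qquad W(x)=\int_0^1 g\big(x+(1-x)z\big)\,dz .
\]
Both functions are continuous and strictly increasing. Moreover $V\le W$, $W>0$, and
\begin{equation}\label{mean}
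xV(x)+(1-x)W(x)=V(1).
\end{equation}
For either horizon, the \emph{patience condition} is
\begin{equation}\label{P}
\delta\, V(1)\ \ge\ V(\beta_1). \tag{P}
\end{equation}
It says that the receiver likes a random state tomorrow at least as much as a random state below $\beta_1$ today.

\begin{theorem}\label{fin}
Let $2\le T<\infty$ and $\delta\in(0,1]$, and assume \eqref{P}. Then the regular profile is a responsive PBE. It is the only responsive PBE, except when $T=2$ and \eqref{P} is an equality. In that case there is a continuum of them.
\end{theorem}

Theorem 3 of \cite{AFSV} assumes $\delta\in[D^T,1]$, where $D^T$ is the least number such that \eqref{P} holds throughout this interval. So Theorem \ref{fin} applies to all games considered there.

\section{Existence and unicity of PBE, infinite horizon}\label{sec:inf}

\begin{theorem}\label{inf}
Let $T=\infty$ and $\delta\in(0,1)$, and assume \eqref{P}, that is, $\delta V(1)\ge V(\beta)$. Then the regular profile is a responsive PBE. If \eqref{P} is strict, it is the only essentially Markov responsive PBE. If \eqref{P} is an equality, there is a continuum of them.
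\end{theorem}

Theorem 5 of \cite{AFSV} assumes $\delta\in[D,1)$, where $D$ is the least number such that $\delta V(1)\ge V(\beta)$ throughout $[D,1]$. Again all these games are covered. The proof in \cite{AFSV} uses the strict inequality.

In \cite[Lemma 9]{AFSV} it is shown that $D<1$ when $f$ is Lipschitz at 1. Continuity is enough.

\begin{prop}\label{patient}
For all $f$ and $g$ as in Section \ref{sec:model}, there is $\delta_0<1$ such that \eqref{P} is strict for every $\delta\in(\delta_0,1)$ and every horizon. For finite horizons it is also strict at $\delta=1$.
\end{prop}

\section{Examples}\label{sec:ex}

The first example shows that the boundary cases occur. The second shows that Theorem \ref{inf} needs the restriction to essentially Markov profiles. Neither is used in the proofs.

\begin{example}
Take $f(x)=x^2$ and $g(x)=x$, as in Examples 1 and 2 of \cite{AFSV}. Then $H(x)=\sqrt{\delta(1+2x^3)/3}$, and \eqref{P} reads $\delta\ge\beta_1$. For $T=2$ this means $\delta\ge 1/3$. For $T=\infty$ it means $H(\delta)\le\delta$, that is, $\delta\ge(\sqrt3-1)/2$. At these two endpoints, which are the bounds $D^2$ and $D$ of \cite{AFSV}, condition \eqref{P} is an equality and unicity fails. \qed
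\end{example}

\begin{example}\label{nonmarkov}
Take $T=\infty$, $f(x)=g(x)=x$ and $\delta=12/13$. Then $\beta=2/3$ and \eqref{P} is strict. Consider the following profile. As long as all past messages are $m_c$, the sender uses threshold $1/3$, and the receiver uses $p=1$ and $q=7/9$. At all other histories they play the regular profile.

Measure payoffs in units of the current period, and consider the first phase. After $m_q$, continuing is worth $2/3$ to both players and quitting is worth $W(1/3)=2/3$ to the receiver, so she is indifferent. After $m_c$, the common value $c$ of continuing solves $c=\delta(\frac13c+\frac23\cdot\frac23)$. So $c=16/27>1/6=V(1/3)$, and she prefers to continue. In state $\theta$, the message $m_q$ gives the sender $\frac79\cdot\frac23+\frac29\theta$, which exceeds $c$ exactly when $\theta>1/3$. The second phase is a PBE by Theorem \ref{inf}. So no deviation in a single period is profitable, which suffices because payoffs are bounded and discounted. The profile is a responsive PBE, and it is not regular. \qed
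\end{example}

\section{Concluding remarks}\label{sec:con}

The proof separates the two messages. Patience is what makes the receiver follow the advice to continue. She follows the advice to quit because no later advice will be worth as much to her.

Of the essentially Markov property, the proof uses only the history independence of the sender's payoffs. Example \ref{nonmarkov} shows what happens without it. A better continuation after $m_q$ tempts the sender to use that message in poor states, until the receiver no longer strictly prefers to follow it.

\section{The proofs}\label{sec:proofs}

\subsection{The proof of Theorems \ref{fin} and \ref{inf}}

Assume \eqref{P}. Call the game a \emph{boundary game} if \eqref{P} is an equality and $T\in\{2,\infty\}$.

Let $t<T$, and suppose that the sender has a threshold $\alpha_k\in(0,\beta_k]$ at each period $k$ with $t\le k<T$. Recall that $\alpha_T=0$ if $T$ is finite. For periods $k\ge t$, put
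\[
K_k=\delta^{k-1}V(\alpha_k)\qquad\text{and}\qquad L_k=\delta^{k-1}W(\alpha_k).
\]
These are the receiver's expected payoffs from quitting after $m_c$ and after $m_q$. The sequence $(L_k)$ is positive, and it is finite or tends to 0. So each of its tails has a maximum, and a last period at which that maximum is attained.

Let $R_k$ be the supremum of $U_r^k$ over all strategies of the receiver. From period $t$ on, each pair of state and message has a fixed law and is independent of the past. So $R_k$ depends neither on her history nor on her belief.

\begin{lemma}\label{lem}
In this situation, for $t\le k<T$,
\[
K_k\ \le\ R_{k+1}\ \le\ \max_{j>k}L_j .
\]
The first inequality is strict unless the game is a boundary game.
\end{lemma}

\begin{proof}
The receiver's decision to quit at period $j$ depends on $\theta_j$ only through the message of that period. Conditional on quitting at $j$, she therefore expects an average of $K_j$ and $L_j$, which is at most $L_j$. Never quitting pays 0. This gives the upper bound.

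She can also quit at period $k+1$ whatever the message. So, by $\alpha_k\le\beta_k\le\beta_1$ and \eqref{P},
\[
K_k\ \le\ \delta^{k-1}V(\beta_1)\ \le\ \delta^kV(1)\ \le\ R_{k+1}.
\]
If \eqref{P} is strict, so is the middle inequality. It remains to prove strictness for $3\le T<\infty$. For $k\ge2$ the first inequality is strict, since $\beta_k<\beta_1$. For $k=1$ the last one is strict: at period 2 the message $m_c$ has positive probability and $K_2<R_3$, so quitting there whatever the message is not optimal.
\end{proof}

\begin{claim}\label{uni}
Suppose that the game is not a boundary game. Let $(\sigma,\tau)$ be a responsive PBE, let $t<T$, and let $U_s^k$ be history independent for all periods $k>t$. Then $\sigma$ is sincere and $\tau$ is obedient at $t$.
\end{claim}

\begin{proof}
\textbf{Step 1: the sender.} Let $t\le k<T$. Sending $m_q$ in every state at period $k+1$ ends the game with positive probability, so $U_s^{k+1}>0$. By Proposition \ref{reg}, we can thus write $U_s^{k+1}=f_k(\alpha_k)$ with $\alpha_k\in(0,\beta_k]$. At any history of period $k$, the gain in state $\theta$ from sending $m_c$ instead of $m_q$ is
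\[
(p-q)\big(f_k(\alpha_k)-f_k(\theta)\big).
\]
Since $p>q$, the sender has threshold $\alpha_k$ and is sincere at $k$. In particular, Lemma \ref{lem} applies.

\textbf{Step 2: the receiver.} For $t\le k<T$, both messages have positive probability at period $k$, and in a PBE continuing is worth $R_{k+1}$ to the receiver. By Lemma \ref{lem}, she is therefore obedient at $k$ whenever $L_k>\max_{j>k}L_j$.

\textbf{Step 3: the last maximizer.} Let $n$ be the last period that maximizes $L_k$ over $k\ge t$. Either $n=T$, or the receiver is obedient at $n$ by Step 2. So it suffices to show that $n=t$.

Suppose that $n>t$. At period $n$ the game ends exactly when the state is above $\alpha_n$, so by Step 1
\[
f_{n-1}(\alpha_{n-1})=U_s^n=\int_0^1\max\{f_n(\theta),f_n(\alpha_n)\}\,d\theta .
\]
That is, $\alpha_{n-1}=H(\alpha_n)$. As $\alpha_n\le\beta$, it follows from \eqref{up} and $H(\beta)=\beta$ that $\alpha_{n-1}\ge\alpha_n$. If $\delta=1$ this inequality is strict, because then $\alpha_n<1=\beta$. Hence, whether $\delta<1$ or $\delta=1$,
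\[
L_{n-1}=\delta^{n-2}W(\alpha_{n-1})>\delta^{n-1}W(\alpha_n)=L_n .
\]
This contradicts the choice of $n$.
\end{proof}

Claim \ref{uni} gives both unicity statements. If $T=\infty$ and the PBE is essentially Markov, the claim applies at every $t$. If $T<\infty$, it applies at $t=T-1$, since play at period $T$ is forced. Its conclusion at $t$ makes $U_s^t$ history independent, so it applies in turn at $T-2,\ldots,1$. In both cases the PBE is the regular profile of Proposition \ref{reg}.

\begin{claim}\label{exi}
The regular profile is a responsive PBE.
\end{claim}

\begin{proof}
Obedience is responsive, and by Proposition \ref{reg} the sender cannot gain at any history. For the receiver, apply Lemma \ref{lem} with $\alpha_k=\beta_k$ for all $k$. The sequence $(L_k)$ is then nonincreasing, so $K_k\le R_{k+1}\le L_k$ for $k<T$. She can thus get at most $R_{k+1}$ after $m_c$ and at most $L_k$ after $m_q$. Therefore
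\[
R_k\le\beta_kR_{k+1}+(1-\beta_k)L_k,\qquad\text{while}\qquad U_r^k=\beta_kU_r^{k+1}+(1-\beta_k)L_k .
\]
So $0\le R_k-U_r^k\le R_{k+1}-U_r^{k+1}$. This difference is zero at $T$ if $T<\infty$, and tends to zero if $T=\infty$. Hence $U_r^k=R_k$ for all $k$.
\end{proof}

\begin{claim}\label{bdy}
A boundary game has a continuum of essentially Markov responsive PBEs.
\end{claim}

\begin{proof}
Under the regular profile, $U_r^2=\delta V(1)$. This is clear for $T=2$. For $T=\infty$, stationarity gives $U_r^2=\delta U_r^1$, so $U_r^1$ is the unique solution of $x=\beta\delta x+(1-\beta)W(\beta)$. By \eqref{mean} and $\delta V(1)=V(\beta)$, that solution is $V(1)$.

Thus $U_r^2=V(\beta_1)=K_1$, and the receiver is indifferent after $m_c$ at period 1. Replace $p=1$ at period 1 by any $p\in(0,1)$, and change nothing else. The sender's gain from $m_c$ at period 1 becomes $p\,(f(\beta_1)-f(\theta))$, so his threshold remains optimal. Later periods are unaffected. By Claim \ref{exi}, the new profile is a responsive PBE, and it is essentially Markov.
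\end{proof}

This proves Theorems \ref{fin} and \ref{inf}.

\subsection{The proof of Proposition \ref{patient}}

For $\delta=1$ and finite $T$, condition \eqref{P} is strict because $\beta_1<1$. For $\delta<1$, equation \eqref{drift} at $x=\beta$ gives
\[
(1-\delta)f(\beta)=\delta\int_\beta^1\big(f(\theta)-f(\beta)\big)\,d\theta\ \le\ (1-\beta)\big(f(1)-f(\beta)\big).
\]
Let $\delta\uparrow1$. By the equality, the integral tends to 0, which forces $\beta\to1$. By the inequality and the continuity of $f$, we then have $(1-\delta)/(1-\beta)\to0$. Now \eqref{mean} yields
\[
\frac{\delta V(1)-V(\beta)}{1-\beta}=W(\beta)-V(\beta)-\frac{1-\delta}{1-\beta}\,V(1)\ \longrightarrow\ g(1)-V(1)>0 .
\]
So $\delta V(1)>V(\beta)$ for all $\delta<1$ close enough to 1. Since $\beta_1\le\beta$ for every horizon, the proposition follows. \qed

\end{document}
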